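# Two Nearby Queries: A Short Proof of the Convergence Guarantee for πBO

Claude

*Autonomous unpublished manuscript*

## Abstract

πBO (Hvarfner et al., 2022) steers Bayesian optimization by multiplying Expected Improvement (EI) by a decaying power of a user's prior. We give a short, self-contained proof of its convergence guarantee. Among the recent queries, two must be close. EI is then small at the later one, which forces the regret to be small. The guarantee was originally stated as a comparison between the losses of πBO and EI, and we show that this statement is false. The original argument instead compares the loss of πBO with an upper bound on the loss of EI. We prove that comparison and the resulting convergence rate under the original assumptions, with a smaller constant and a better dependence on the prior than that argument supports.

## 1 Introduction

Bayesian optimization (BO) is a standard method for minimizing functions that are costly to evaluate. Its users often have an opinion about where the minimum lies, and πBO turns this opinion into a weight on the acquisition function. Since the opinion may be wrong, one wants a guarantee that holds for every prior.

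Hvarfner et al. (2022) obtain one by carrying the weight through the analysis of Bull (2011). That analysis bounds EI by the realized improvement plus a multiple of the posterior standard deviation. It counts the iterations at which each term is large, and then finds an iteration at which neither is. We observe that the split is unnecessary: EI is bounded directly by a multiple of the kernel distance to any observed point.

**Our contributions** Section 2 fixes the setting. We then do the following.

1. We bound the loss of πBO at every iteration using a single pair of queries, and deduce the convergence rate (Section 3). The proof uses no earlier result on EI.
2. We recover the explicit bound at which the original proof aims, accounting for an index error in that proof (Section 4.1).
3. We show that the loss-to-loss inequality printed as Theorem 1 of Hvarfner et al. fails by an arbitrarily large factor (Section 4.2).

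## 2 Background and Related Work

### 2.1 Black-box Optimization

We minimize $f$ over a compact set $\mathcal X\subset\mathbb R^d$ from noiseless evaluations. Let $K_\ell$ be a continuous, symmetric, positive-definite stationary kernel with $K_\ell(0)=1$, and let $\mathcal H$ be its reproducing kernel Hilbert space on $\mathcal X$. Write $k_x=K_\ell(\cdot-x)$, so that $f(x)=\langle f,k_x\rangle$ for $f\in\mathcal H$.

A strategy starts from a nonempty, possibly random, initial design $\mathcal D_0$ and queries $x_1,x_2,\dots$ Let $\mathcal D_t$ be the data after $t$ queries, and $f_t^*$ the smallest value in $\mathcal D_t$. For $R>0$, the loss of a strategy $u$ is

$$\mathcal L_n(u)=\sup_{\|f\|\le R}\mathbb E^u_f\,[f_n^*-\min f].$$

### 2.2 Bayesian Optimization

**Model** The surrogate is a Gaussian process with covariance $\sigma^2K_\ell$, where $\sigma>0$ and $\ell$ are fixed. Its mean is either zero, as in Hvarfner et al., or an unknown constant with a flat prior, as in Bull. Given $\mathcal D_t$, the posterior at $x$ is $\mathcal N(m_t(x),\sigma^2s_t(x)^2)$, with

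$$m_t(x)=\langle f,P_tk_x\rangle,\qquad s_t(x)=\|k_x-P_tk_x\|. \tag{1}$$

Here $P_t$ is the orthogonal projection onto the linear span (zero mean) or the affine hull (flat prior) of the vectors $k_y$ at the observed points $y$. These are the usual kriging formulas: the kriging weights minimize the prediction variance $\sigma^2\|k_x-\sum_y\lambda_yk_y\|^2$, subject to $\sum_y\lambda_y=1$ in the second model.

For rates we use Bull's smoothness assumption, with parameters $\nu>0$ and $\alpha\ge0$, only through its consequence

$$1-K_\ell(h)=O\big(|h|^{2(\nu\wedge1)}(-\log|h|)^{2\gamma}\big)\quad(h\to0),\qquad 
\gamma=\begin{cases}\alpha,&\nu\le1,\\0,&\nu>1.\end{cases} \tag{2}$$

For $\nu\le1$ this is the estimate in his Assumption 4, since an even function has no linear Taylor term. For $\nu>1$ it holds because the kernel is even and $C^2$.

**Acquisition Functions** Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$, and put $\tau(z)=\mathbb E(z+Z)^+=z\Phi(z)+\phi(z)$. Expected Improvement (Jones et al., 1998) is

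$$\mathrm{EI}_t(x)=\mathbb E\big(f_t^*-m_t(x)+\sigma s_t(x)Z\big)^+. \tag{3}$$

The function $(y,s)\mapsto\mathbb E(y+sZ)^+$ is nondecreasing and Lipschitz in both $y$ and $s\ge0$, since its partial derivatives are $\Phi(y/s)$ and $\phi(y/s)$.

### 2.3 Related Work

**Convergence of Expected Improvement** Vazquez and Bect (2010, Lemma 12) use compactness to show that EI vanishes along a subsequence of the queries. This is the closest antecedent of our proof, which can be read as a quantitative version of it. Bull (2011) proves the rate considered here. We borrow the covering idea of his Lemma 7, but apply it to EI as a whole and not only to $s_t$.

Vazquez and Petit (2026) prove the optimal Matérn rate $n^{-\nu/d}$ for every policy that attains a fixed fraction of the maximal EI. This class includes πBO with a zero-mean model, and their rate is stronger than ours when $\nu\ge1$. Their proof keeps the split into improvement and standard deviation. It combines a regret recursion with ranked standard deviations, Gram determinants and Kolmogorov widths.

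**Lower Bounds on Expected Improvement** That EI at a minimizer is at least a constant times the regret is part of Bull's Lemma 8, whose constants Vazquez and Petit sharpen. We derive such a bound from the optimism event familiar from Thompson sampling. Wang et al. (2026), for example, use the same event with the same probability.

**Weighted Acquisition Functions** Giroux et al. (2026) give a Bull-type guarantee for EI with a bounded weight that does not change over time. They stress that it compares against an upper bound for EI, and not against the loss of an EI run. Section 4.2 shows that this distinction is necessary.

## 3 Methodology

### 3.1 Decaying Prior-weighted Expected Improvement

Fix $\beta>0$ and a positive prior $\pi$ with $\kappa=\max\pi/\min\pi<\infty$. The πBO strategy, denoted $\mathrm{EI}_\pi$, selects

$$x_{t+1}\in\arg\max_{x\in\mathcal X}\ \mathrm{EI}_t(x)\,\pi(x)^{\beta/(t+1)},$$

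with ties broken arbitrarily. Put $C_{\pi,t}=\kappa^{\beta/t}$, which is nonincreasing in $t$. The selection rule gives

$$\mathrm{EI}_t(x)\le C_{\pi,t+1}\,\mathrm{EI}_t(x_{t+1})\qquad\text{for all }x\in\mathcal X. \tag{4}$$

We also consider the *frozen* strategy for horizon $n$, which uses the exponent $\beta/n$ at every iteration. It satisfies (4) with $C_{\pi,n}$ in place of $C_{\pi,t+1}$.

### 3.2 Theoretical Analysis

Define the packing distance

$$\delta_p=\max_{y_0,\dots,y_p\in\mathcal X}\ \min_{i<j}\|k_{y_i}-k_{y_j}\|.$$

Thus among any $p+1$ points, two are within kernel distance $\delta_p$. All proofs are in Appendix A.

**Theorem 1.** *For all $1\le p\le n$,*

$$\mathcal L_n(\mathrm{EI}_\pi)\le C_{\pi,n-p+1}\,\frac{\sigma\,\tau(R/\sigma)}{\Phi(-R/\sigma)}\,\delta_p .$$

*For the frozen strategy, the same holds with $C_{\pi,n}$ as the first factor.*

The rate follows by dividing the domain into cubes.

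**Corollary 1.** *Under (2), there is a constant $C$, depending only on $\mathcal X$ and $K_\ell$, such that*

$$\delta_p\le Cp^{-(\nu\wedge1)/d}(\log p)^\gamma\qquad(p\ge2). \tag{5}$$

*Hence $\mathcal L_n(\mathrm{EI}_\pi)=O\big(n^{-(\nu\wedge1)/d}(\log n)^\gamma\big)$ for every $\pi$ and $\beta$.*

The proof of Theorem 1 never examines the improvement that a query realizes. It therefore needs no telescoping sum, count of exceptional iterations or regret recursion.

## 4 Results

We now relate these bounds to Theorem 1 of Hvarfner et al., which is printed as

$$\mathcal L_n(\mathrm{EI}_\pi)\le C_{\pi,n}\,\mathcal L_n(\mathrm{EI}). \tag{6}$$

### 4.1 Comparison against the Original Bound

The original proof ends at a different inequality. With $p=\lfloor n/3\rfloor$, it reads

$$\mathcal L_n(\mathrm{EI}_\pi)\le C_{\pi,n}U_n,\qquad 
U_n=\frac{\tau(R/\sigma)}{\tau(-R/\sigma)}\Big(\frac{2R}{p}+(R+\sigma)\,Cp^{-(\nu\wedge1)/d}(\log p)^\gamma\Big). \tag{7}$$

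Here $U_n$ is Bull's upper bound on $\mathcal L_n(\mathrm{EI})$, and $C$ is a sufficiently large constant from the covering argument, as in (5).

The derivation of (7) applies the weights of iteration $n$ at an earlier iteration $n_p\in[p,3p]$. This is valid for the frozen strategy. For the decaying strategy it justifies only the factor $C_{\pi,p}$, which is about $C_{\pi,n}^3$. Theorem 1 gives more in both cases.

**Corollary 2.** *Assume (2), and let $n\ge6$. The frozen strategy has loss at most $\frac45C_{\pi,n}U_n$. The decaying strategy satisfies*

$$\mathcal L_n(\mathrm{EI}_\pi)\le\tfrac45\,C_{\pi,n}^{3/2}\,U_n .$$

*In particular, it satisfies (7) as written whenever $n\ge3\beta\log\kappa$.*

### 4.2 Comparison against the Loss of EI

One cannot replace $U_n$ by $\mathcal L_n(\mathrm{EI})$, even when the initial design is the mode of the prior.

**Proposition 1.** *Fix $n\ge1$ and $R,\sigma,\beta>0$. Take $\mathcal X=[0,1]$, the kernel $K_\ell(h)=e^{-h^2/(2\ell^2)}$, the initial design $\{0\}$, and $\pi(x)\propto e^{-n(n+1)x/\beta}$. Then $C_{\pi,n}=e^{n+1}$ for every $\ell$. In either model of Section 2.2, as $\ell\to\infty$,*

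$$\mathcal L_n(\mathrm{EI})=O(\ell^{-2}),\qquad \mathcal L_n(\mathrm{EI}_\pi)\ge\big(R/2-o(1)\big)\,\ell^{-1}.$$

*Hence (6) fails for all large $\ell$.*

At $n=1$, EI and πBO act on the same data, and the frozen and decaying strategies coincide. So neither conditioning on common data nor freezing the exponent rescues (6).

## 5 Conclusion and Future Work

One pair of nearby queries is enough to prove the convergence guarantee of πBO. The argument gives the original rate for all kernels and priors originally allowed, and improves every bound that the original proof establishes. The literal comparison (6) is false.

Two claims are not settled by the original argument or by ours. The first is (7) for the decaying strategy when $n<3\beta\log\kappa$, where we obtain Corollary 2 and the bound of Appendix A.1 instead. The second is the exact equivalence $\mathcal L_n(\mathrm{EI}_\pi)\sim\mathcal L_n(\mathrm{EI})$, which Hvarfner et al. deduce from (6).

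## A Proofs

**Proof of Theorem 1.** Fix $f$ with $\|f\|\le R$, a minimizer $x^*$, and any run of the strategy. Let $x_0$ be a point of the initial design. Two of the points $x_{n-p},\dots,x_n$ are within kernel distance $\delta_p$. Call the earlier one $y$ and the later one $x=x_{t+1}$, so that $n-p\le t<n$ and $y$ is observed in $\mathcal D_t$.

*EI is small at $x$.* Since $k_y$ lies in the range of $P_t$, Pythagoras' theorem gives

$$\|k_x-P_tk_x\|^2+\|P_tk_x-k_y\|^2=\|k_x-k_y\|^2\le\delta_p^2 .$$

By (1), it follows that $s_t(x)\le\delta_p$ and $f_t^*-m_t(x)\le\langle f,k_y-P_tk_x\rangle\le R\delta_p$. Hence

$$\mathrm{EI}_t(x)\le\mathbb E(R\delta_p+\sigma\delta_pZ)^+=\sigma\,\tau(R/\sigma)\,\delta_p .$$

*EI is large at $x^*$.* By (1) and Cauchy–Schwarz, $m_t(x^*)\le f(x^*)+Rs_t(x^*)$. On the event $Z\ge R/\sigma$, the integrand of (3) at $x^*$ is therefore at least $f_t^*-f(x^*)\ge f_n^*-\min f$. Hence

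$$\mathrm{EI}_t(x^*)\ge\Phi(-R/\sigma)\,(f_n^*-\min f).$$

By (4), $\mathrm{EI}_t(x^*)\le C_{\pi,n-p+1}\,\mathrm{EI}_t(x)$, with the factor $C_{\pi,n}$ for the frozen strategy. This bounds $f_n^*-\min f$ as claimed for every $f$ and every run, and so bounds the loss. ∎

**Proof of Corollary 1.** Divide a cube containing $\mathcal X$ into $\lfloor p^{1/d}\rfloor^d\le p$ equal cubes, each of diameter $O(p^{-1/d})$. Among any $p+1$ points, two share a cube. Since $\|k_x-k_y\|^2=2(1-K_\ell(x-y))$, condition (2) gives (5) for large $p$. Enlarging $C$ covers the remaining $p\ge2$. Now apply Theorem 1 with $p=\lceil n/2\rceil$, for which $C_{\pi,n-p+1}\le\kappa^{2\beta/n}\to1$. ∎

**Proof of Corollary 2.** Put $a=R/\sigma$. The ratio $\tau(-a)/\Phi(-a)=\mathbb E[Z-a\mid Z>a]$ is the mean of the density proportional to $e^{-az}\phi(z)$ on $z>0$. Its derivative in $a$ is minus the variance of that density, so it is at most its value $2\phi(0)<4/5$ at $a=0$. With $p=\lfloor n/3\rfloor\ge2$, inequality (5) now gives

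$$\frac{\sigma\,\tau(a)}{\Phi(-a)}\,\delta_p\le\frac45\,\frac{\tau(a)}{\tau(-a)}\,\sigma\delta_p\le\frac45\,U_n .$$

Both bounds follow from Theorem 1, because $n-p+1\ge2n/3$ implies $C_{\pi,n-p+1}\le C_{\pi,n}^{3/2}$. If $n\ge3\beta\log\kappa$, then $C_{\pi,n}^{1/2}\le e^{1/6}<5/4$, which gives (7). ∎

**Proof of Proposition 1.** Put $\varepsilon=1/\ell$. The standard feature expansion of the Gaussian kernel provides an orthonormal basis $(e_j)_{j\ge0}$ of $\mathcal H$ in which

$$k_x=e^{-\varepsilon^2x^2/2}\sum_{j\ge0}\frac{(\varepsilon x)^j}{\sqrt{j!}}\,e_j=e_0+\varepsilon x\,e_1+O(\varepsilon^2). \tag{8}$$

Error terms here and below are uniform in $x\in[0,1]$ and $\|f\|\le R$. In both models $P_0k_x=e_0+O(\varepsilon^2)$. Thus $m_0(x)=f(0)+O(\varepsilon^2)$ and $s_0(x)=\varepsilon x+O(\varepsilon^2)$, so

$$\mathrm{EI}_0(x)=\sigma\phi(0)\,\varepsilon x+O(\varepsilon^2). \tag{9}$$

*Plain EI.* By (9), the first query is $x_1=1-O(\varepsilon)$. By (8), $f$ is within $O(\varepsilon^2)$ of an affine function with slope $O(\varepsilon)$, and an affine function is minimized at $0$ or $1$. Therefore $\min\{f(0),f(x_1)\}\le\min f+O(\varepsilon^2)$, which gives $\mathcal L_n(\mathrm{EI})\le\mathcal L_1(\mathrm{EI})=O(\varepsilon^2)$.

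*Prior-weighted EI.* Take $f=-Re_1$, so that $f(x)=-R\varepsilon x+O(\varepsilon^2)$. Put $\lambda=n(n+1)$ and $\xi_t=t(t+1)/(2\lambda)$. We show by induction that $x_t\to\xi_t$ as $\varepsilon\to0$ for $0\le t\le n$, starting from $x_0=0$.

Suppose this holds up to some $t<n$. We claim that $\mathrm{EI}_t(x)/\varepsilon$ converges uniformly to a positive multiple of $(x-\xi_t)^+$. For $t=0$ this is (9). For $t\ge1$ we have $x_1\to\xi_1>0$, so (8) gives

$$k_x=(1-x/x_1)\,k_0+(x/x_1)\,k_{x_1}+O(\varepsilon^2).$$

Hence $s_t=O(\varepsilon^2)$ and $m_t=f+O(\varepsilon^2)$ in both models. Since $f_t^*/\varepsilon\to-R\xi_t$, we obtain $\mathrm{EI}_t(x)/\varepsilon\to R(x-\xi_t)^+$ uniformly, as claimed.

Consequently $x_{t+1}$ converges to the unique maximizer of $(x-\xi_t)^+e^{-\lambda x/(t+1)}$ on $[0,1]$. This maximizer is $\xi_t+(t+1)/\lambda=\xi_{t+1}$, which completes the induction. As $\xi_0<\dots<\xi_n=1/2$, we conclude that $f_n^*-\min f=(R/2+o(1))\,\varepsilon$. ∎

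### A.1 Sensitivity to the Prior Factor

When $C_{\pi,n}$ is large, a smaller $p$ in Theorem 1 is preferable. Let $b=\log C_{\pi,n}$ and $p=\lceil n/(1+b)\rceil$. Then $n-p+1>nb/(1+b)$, so $\log C_{\pi,n-p+1}=nb/(n-p+1)\le1+b$. Thus, for every $n\ge1$, the decaying strategy satisfies

$$\mathcal L_n(\mathrm{EI}_\pi)\le e\,C_{\pi,n}\,\frac{\sigma\,\tau(R/\sigma)}{\Phi(-R/\sigma)}\;\delta_{\lceil n/(1+\log C_{\pi,n})\rceil}.$$

Under (2), the dependence on $C_{\pi,n}$ is therefore linear at every iteration, up to a power of $1+\log C_{\pi,n}$.
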